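# Sliding Mode Control of Large-Scale Networks Without Neighbor Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the data-driven integral sliding mode design of Samari, Incremona, Ferrara, and Lavaei, every local controller reads the states of all its neighbors. We ask whether these measurements are needed. We keep their setting: matched nonlinearities, bounded matched perturbations, known couplings, exact state measurements, and rich noise-free data. If their small-gain condition holds with ratio $q<1$, all neighbor measurements can be deleted at the price of multiplying the relay threshold by $(1-q)^{-1/2}$. An example with two-input subsystems shows that this factor is optimal for the resulting controller. We then drop the small-gain condition. For every measurement pattern, and for perturbations with $k$ bounded derivatives, we give a necessary and sufficient condition for the existence of *any* globally stabilizing controller, together with the supremal exponential rate. The controller proving sufficiency uses a common clock and is designed offline from the data of all subsystems. The condition depends on $k$: for each $k^\ast\ge1$, some three-subsystem network can be stabilized without neighbor measurements exactly when $k\ge k^\ast$.

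**Index Terms**—Large-scale networks, integral sliding mode control, decentralized control, fixed modes.

## I. Introduction

Integral sliding mode (ISM) control [2] makes a nominal feedback insensitive to matched perturbations. A *transient function* integrates the nominal velocity of the state, and a relay opposes any departure from it. The work [1] builds such controllers from data for large nonlinear networks and certifies global asymptotic stability (GAS) through a small-gain condition.

In a network, the nominal velocity of a subsystem depends on its neighbors. The nominal feedback of [1] uses only the local state, but its transient function uses every neighboring state. In the fully connected example of [1], perturbation rejection thus adds $999{,}000$ real-time links to a design that had none.

This raises the question of *when exact perturbation rejection requires communication*. There are two difficulties. Once the interconnection is unmeasured, no relay of constant amplitude dominates it globally. Moreover, a matched interconnection may carry information that is essential for stabilization, and a controller may be unable to distinguish it from a perturbation.

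### A. Related Work on Sliding Mode and Data-Driven Control

Decentralized sliding mode control has a large literature; see [3] and the survey [4]. It provides sufficient conditions, usually by choosing switching gains that dominate bounds on the interconnections, or by reconstructing the interconnections with observers [5]. The projection used in Section III is due to Castaños and Fridman [6], who showed that it does not amplify unmatched terms during sliding. Our estimate also covers the intervals on which sliding is lost.

Among recent data-driven results, [7] obtains decentralized controllers for infinite networks from noisy data, with no persistent perturbation acting on the closed loop. The work [8] treats sliding mode model-reference control of a single linear plant.

### B. Related Work on Fixed Modes

For unperturbed linear systems, decentralized stabilizability by linear time-invariant controllers is characterized by fixed modes [9]. More general controllers can signal to one another through the plant [10], [11], and the remaining obstructions are the quotient fixed modes of Gong and Aldeen [12]. See [13] for an information-flow account.

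We borrow from this theory the idea of signaling and the decomposition into strongly connected components. Its criteria do not answer our question, because a persistent perturbation can imitate the vanishing signals that a stable loop is allowed to send. We know of no earlier exact criterion for this situation.

### C. Main Contribution

Under the data assumption of [1], we prove the following.

1. If the small-gain condition of [1] holds, neighbor measurements can be replaced by a larger *constant* relay amplitude (Theorem 1). The threshold cannot be lowered in general for this controller (Theorem 2).
2. For arbitrary couplings and measurement patterns, a finite set of *masked modes* determines whether stabilization is possible, and at what rate (Theorem 3). Necessity covers nonlinear, discontinuous, and time-varying controllers with memory.
3. Stabilizability can change at any order of smoothness of the perturbation. It can also fail at every order for a network whose nominal model is stabilized by static decentralized feedback (Corollary 1).

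## II. Problem Formulation

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $B^\dagger$ for the pseudoinverse, and $a_+=\max\{a,0\}$. The set $\operatorname{Sgn}(\sigma)$ is $\{\sigma/|\sigma|\}$ if $\sigma\ne0$ and the closed unit ball otherwise. The indicator of a condition is $\mathbf 1[\cdot]$. Differential relations hold almost everywhere.

### B. Subsystems and Data

As in [1], the network consists of the subsystems

$$
\Upsilon_i:\quad \dot x_i=\mathcal A_i\mathcal Z_i(x_i)+\mathcal B_i(u_i+\gamma_i)+\mathcal D_iw_i,\qquad i=1,\dots,N. \tag{1}
$$

Here $x_i\in\mathbb R^{n_i}$, and $w_i$ stacks the states $x_j$ of the neighbors $j\in N_i$. The matrix $\mathcal B_i$ has full column rank $m_i\ge1$. The dictionary $\mathcal Z_i(x_i)=[x_i;\mathcal M_i(x_i)]$ and the matrix $\mathcal D_i$ are known. The contribution of $\mathcal M_i$ lies in $\operatorname{col}(\mathcal B_i)$.

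**Assumption 1 (Data).** Noise-free samples of $\mathcal Z_i(x_i)$, $u_i$, $w_i$, and $\dot x_i$, taken with $\gamma_i=0$, form matrices $\Delta_i,\mathcal I_i,\mathcal W_i,\mathcal S_i^+$. The matrix $\mathcal J_i=[\Delta_i;\mathcal I_i]$ has full row rank.

This is the richness condition of [1], and it is in force throughout. It gives $[\mathcal A_i\ \ \mathcal B_i]=(\mathcal S_i^+-\mathcal D_i\mathcal W_i)\mathcal J_i^\dagger$, so every matrix below is computable from data. Fix a gain $\mathcal K_i$ that cancels the matched nonlinearity and write, without loss of generality, $u_i=\mathcal K_i\mathcal Z_i(x_i)+\nu_i$. Then

$$
\dot x_i=\hat A_ix_i+\mathcal B_i(\nu_i+\gamma_i)+\mathcal D_iw_i \tag{2}
$$

for a known matrix $\hat A_i$.

**Definition 1 (Perturbation Classes).** Fix bounds $\bar{\mathcal E}_i>0$. For an integer $k\ge0$, the class $\mathscr P_k$ consists of the $C^k$ signals $\gamma=[\gamma_1;\dots;\gamma_N]$ with $|\mathcal B_i\gamma_i^{(l)}(t)|\le\bar{\mathcal E}_i$ for all $i$, $t\ge0$, and $0\le l\le k$.

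The continuous perturbations of [1], evaluated along a trajectory, belong to $\mathscr P_0$. Let $b_i$ be the smallest singular value of $\mathcal B_i$ and put $\Gamma_i=\bar{\mathcal E}_i/b_i$, so that $|\gamma_i^{(l)}|\le\Gamma_i$. This is the value of $\Gamma_i^{\sup}$ proposed in [1], where the relay amplitude must satisfy $\Theta_i>\Gamma_i$.

### C. Controllers and Stability

A *measurement pattern* assigns to each $i$ a set $O_i\ni i$ of subsystems whose states it reads. In [1], $O_i=\{i\}\cup N_i$. The *decentralized* pattern is $O_i=\{i\}$.

**Definition 2 (Controller).** A controller specifies, for each $i$ and each interval $[0,T)$ with $T\le\infty$, which locally integrable inputs $\nu_i$ are allowed, given the signals $x_j$, $j\in O_i$, on that interval. We require two properties.

- Allowed signals remain allowed when restricted to a shorter interval.
- Take any set $S$ of subsystems, any initial states in $S$, any $\gamma\in\mathscr P_0$, and any prescribed continuous signals $x_j$, $j\notin S$, on $[0,\infty)$. Then the subsystems in $S$ have a solution with allowed inputs that is either defined on $[0,\infty)$ or unbounded.

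The second property is the usual existence statement for differential equations and Filippov inclusions.

**Definition 3 (Stabilization).** A controller *stabilizes the network against $\mathscr P_k$* if, for some $\beta\in\mathcal{KL}$, every closed-loop solution with $\gamma\in\mathscr P_k$ satisfies $|x(t)|\le\beta(|x(0)|,t)$. It has *rate* $\alpha>0$ if one can take $\beta(r,t)=Ce^{-\alpha t}r$.

As in [1], controller states are initialized by the controller at $t=0$.

## III. Compositional Design Without Neighbor Measurements

In this section only, we suppose that the semidefinite program of [1] is feasible. It returns $\mathcal K_i$, $\mathcal P_i\succ0$, and $\kappa_i,\mu_i>0$ with

$$
\hat A_i^\top\mathcal P_i+\mathcal P_i\hat A_i+\mu_i\mathcal P_i^2\preceq-\kappa_i\mathcal P_i. \tag{3}
$$

Set $\hat\rho_{ij}=\|\mathcal D_i\|^2/(\mu_i\lambda_{\min}(\mathcal P_j))$ for $j\in N_i$, and $\hat\rho_{ij}=0$ otherwise. The small-gain condition of [1] reads

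$$
q:=\max_j\frac1{\kappa_j}\sum_i\hat\rho_{ij}<1. \tag{4}
$$

We take the ISM law of [1] with the projection $\mathcal B_i^\top$ of [6], and delete $\mathcal D_iw_i$ from its transient function:

$$
\nu_i\in-\Theta_i\operatorname{Sgn}(\sigma_i),\qquad \sigma_i=\mathcal B_i^\top x_i+\zeta_i,\qquad \dot\zeta_i=-\mathcal B_i^\top\hat A_ix_i,\qquad \sigma_i(0)=0. \tag{5}
$$

This controller is decentralized. With $e_i=\mathcal B_i(\nu_i+\gamma_i)+\mathcal D_iw_i$, the closed loop is

$$
\dot x_i=\hat A_ix_i+e_i,\qquad \dot\sigma_i=\mathcal B_i^\top e_i .
$$

Large neighboring states can overpower the relay. The next lemma holds whether or not this happens.

**Lemma 1 (Dissipation of the Relay Loop).** Let $g_i>1$ and $c_i=b_i^2\big(\Theta_i^2-\frac{g_i}{g_i-1}\Gamma_i^2\big)$. For $\gamma\in\mathscr P_0$, every solution of (2), (5) satisfies

$$
|e_i|^2+2\Theta_i\tfrac{d}{dt}|\sigma_i|\le g_i|\mathcal D_iw_i|^2-c_i\mathbf 1[\sigma_i\ne0].
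$$

*Proof.* Where $\sigma_i\neq0$, we have $\Theta_i\frac d{dt}|\sigma_i|=-(\mathcal B_i\nu_i)^\top e_i$. The left-hand side therefore equals

$$
|e_i-\mathcal B_i\nu_i|^2-|\mathcal B_i\nu_i|^2\le(|\mathcal D_iw_i|+b_i\Gamma_i)^2-b_i^2\Theta_i^2,
$$

and Young's inequality gives the claim.

Almost everywhere on $\{\sigma_i=0\}$, both $\dot\sigma_i$ and $\frac d{dt}|\sigma_i|$ vanish. There $\mathcal B_i^\top e_i=0$, so $|e_i|^2=e_i^\top\mathcal D_iw_i$ and $|e_i|\le|\mathcal D_iw_i|$. ∎

**Theorem 1 (Decentralized ISM Control).** Let (3) hold. If $\Theta_i>\Gamma_i$ for all $i$ and

$$
\sum_i\frac{\hat\rho_{ij}}{1-\Gamma_i^2/\Theta_i^2}<\kappa_j\qquad\text{for all }j, \tag{6}
$$

then (5) stabilizes the network against $\mathscr P_0$, and $\sigma$ vanishes after a finite time. In particular, under (4) it suffices that

$$
\Theta_i>\frac{\Gamma_i}{\sqrt{1-q}}\qquad\text{for all }i. \tag{7}
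$$

*Proof.* By (6), we can choose $g_i>(1-\Gamma_i^2/\Theta_i^2)^{-1}$ such that $\kappa_0=\min_j(\kappa_j-\sum_ig_i\hat\rho_{ij})$ is positive. This choice also makes $c_0=\min_ic_i/\mu_i$ positive. For $V_i=x_i^\top\mathcal P_ix_i$, inequality (3) gives

$$
\dot V_i\le-\kappa_iV_i-\mu_i|\mathcal P_ix_i|^2+2x_i^\top\mathcal P_ie_i\le-\kappa_iV_i+|e_i|^2/\mu_i .
$$

Consider the Lur'e–Postnikov-type function $\mathbb V=\sum_i(V_i+2\Theta_i|\sigma_i|/\mu_i)$. Since $|\mathcal D_iw_i|^2/\mu_i\le\sum_j\hat\rho_{ij}V_j$, Lemma 1 yields

$$
\dot{\mathbb V}\le-\kappa_0\sum_iV_i-c_0\mathbf 1[\sigma\ne0]\le-\min\{\kappa_0\mathbb V,c_0\}.
$$

As $\mathbb V\ge\sum_iV_i$, with equality at $t=0$, the comparison lemma gives a $\mathcal{KL}$ bound independent of $\gamma$.

Finally, $\frac12\sigma_i^\top(\mathcal B_i^\top\mathcal B_i)^{-1}\sigma_i$ has derivative at most $-(\Theta_i-\Gamma_i-|\mathcal B_i^\dagger\mathcal D_iw_i|)|\sigma_i|$. Since $w_i\to0$, the variable $\sigma_i$ reaches zero in finite time and stays there. ∎

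The resulting sliding motion is $\dot x_i=\hat A_ix_i+(I-\mathcal B_i\mathcal B_i^\dagger)\mathcal D_iw_i$. It is free of $\gamma$, although it generally differs from the nominal motion. We next show that the factor in (7) is needed.

**Theorem 2 (Sharpness).** For every $q\in(0,1)$ and $\Gamma>0$, there is a network of two subsystems with $n_i=m_i=2$ and $\Gamma_i=\Gamma$ that satisfies (3) and (4) with this $q$, and that (5) fails to stabilize against $\mathscr P_0$ whenever $0<\Theta_1=\Theta_2=\Theta<\Gamma/\sqrt{1-q}$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $a=\cos\theta=\sqrt{1-q}$ and $\epsilon=1-ae^{\mathrm i\theta}$, so that $|\epsilon|^2=q$. Take $\hat A_i=-1$, $\mathcal B_i=1$, and let both couplings be multiplication by $\epsilon$. Then (3) holds with $\mathcal P_i=I$ and $\kappa_i=\mu_i=1$, and the ratio in (4) is $q$.

Consider solutions on which the two subsystems coincide, and drop the index. The variable $\varsigma=\sigma+\epsilon x/(1-\epsilon)$ and the state satisfy

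$$
\dot x=-ae^{\mathrm i\theta}x+\nu+\gamma,\qquad \dot\varsigma=a^{-1}e^{-\mathrm i\theta}(\nu+\gamma).
$$

Take a global solution with $\gamma=\Gamma e^{\mathrm i\theta}\varsigma/\max\{1,|\varsigma|\}$. This signal belongs to $\mathscr P_0$. For $|\varsigma|\ge1$,

$$
a\tfrac d{dt}|\varsigma|\ge\Gamma-a\Theta-\big|\nu+\Theta\varsigma/|\varsigma|\big|.
$$

The last term tends to zero with $|x|/|\varsigma|$, and $\Gamma>a\Theta$. Hence there is $\delta>0$ such that $\frac d{dt}|\varsigma|\ge\delta$ whenever $|\varsigma|\ge\max\{1,|x|/\delta\}$.

Let $|x(0)|>1$ and $t_1=a^{-2}\ln|x(0)|$. For $t\ge t_1$ we have $|x(t)|\le X:=1+(\Theta+\Gamma)/a^2$. Also,

$$
a|\varsigma(t_1)|\ge\sqrt q\,|x(0)|-(\Theta+\Gamma)t_1 .
$$

For large $|x(0)|$, this gives $|\varsigma(t_1)|>\max\{1,X/\delta\}$, so $|\varsigma|$ grows at least linearly after $t_1$. Since $\sigma(t)=x(t)-x(0)+\int_0^tx$, convergence of $x$ to zero would give $\varsigma(t)=o(t)$. Thus $x$ does not converge to zero. ∎

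## IV. Exact Conditions for Arbitrary Networks

We now drop (3) and (4), and fix a measurement pattern and an integer $k\ge0$.

### A. Masked Modes

Let the columns of $E_i$ be an orthonormal basis of $\ker\mathcal B_i^\top$. Split $x_i$ into its unactuated part $\xi_i=E_i^\top x_i$ and its actuated part $v_i=\mathcal B_i^\dagger x_i$. With $\xi=[\xi_1;\dots;\xi_N]$, the network (2) takes the form

$$
\dot\xi=F\xi+\sum_jG_jv_j,\qquad \xi_i=T_i\xi, \tag{8a}
$$

$$
\dot v_i=f_i+\nu_i+\gamma_i,\qquad f_i=H_i\xi+\sum_jL_{ij}v_j. \tag{8b}
$$

The Markov parameters from $v_j$ to $f_i$ are $M^1_{ij}=L_{ij}$ and $M^l_{ij}=H_iF^{l-2}G_j$ for $l\ge2$.

**Definition 4 (Signaling Graph).** The directed graph $\mathscr G_k$ on $\{1,\dots,N\}$ has an edge $j\to i$, for $j\ne i$, if at least one of the following holds:

- (a) $j\in O_i$;
- (b) $T_iF^lG_j\ne0$ for some $l\ge0$;
- (c) $M^l_{ij}\ne0$ for some $1\le l\le k$.

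A set $S$ of subsystems is *silent* if no edge leaves it.

An edge of type (b) ends in an unperturbed equation. An edge of type (c) ends in a perturbed equation, but after at most $k$ integrations of $\nu_j$. For any set $S$, put

$$
\mathcal R_S=\sum_{j\in S,\ l\ge0}\operatorname{col}(F^lG_j),\qquad \mathcal N_S=\bigcap_{i\notin S,\ l\ge0}\ker(T_iF^l).
$$

Both spaces are $F$-invariant. If $S$ is silent, then $\mathcal R_S\subseteq\mathcal N_S$ by (b).

**Definition 5 (Masked Modes).** The set $\Lambda_k$ consists of the eigenvalues of the maps induced by $F$ on $\mathcal N_S/\mathcal R_S$, over all silent sets $S$. We put $\alpha_k=-\max\{\operatorname{Re}\lambda:\lambda\in\Lambda_k\}$, with $\alpha_k=\infty$ if $\Lambda_k$ is empty.

**Theorem 3 (Exact Stabilizability).** For the network (1) under Assumption 1, with any measurement pattern and any $k\ge0$, the following hold.

1. A controller stabilizing the network against $\mathscr P_k$ exists if and only if $\alpha_k>0$.
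2. No rate above $\alpha_k$ is achievable. Every rate $\alpha\in(0,\alpha_k)$ is achieved by a time-periodic sliding mode controller with $|\nu(t)|\le C(1+|x(0)|)$.
3. If $\alpha_k<0$, then under every controller there are solutions with $\gamma\in\mathscr P_k$ that start arbitrarily close to the origin and reach $|x|\ge c\min_i\bar{\mathcal E}_i$. The constant $c>0$ is independent of the controller and of the bounds $\bar{\mathcal E}_i$.

The criterion depends on the smoothness of the perturbations but not on their size. We prove the negative statements first and then construct the controller.

### B. Necessity

Let $S$ be silent and let $\lambda$ be an eigenvalue on $\mathcal N_S/\mathcal R_S$. There is a nonzero real-linear map $\pi:\mathcal N_S\to\mathbb C$ that vanishes on $\mathcal R_S$ and satisfies $\pi(F\xi)=\lambda\pi(\xi)$. Choose an arbitrarily small $\xi^0\in\mathcal N_S$ with $\pi(\xi^0)\ne0$. Its blocks outside $S$ vanish.

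Fix a controller. Let $(\bar x,\bar\nu)$ be a solution of the whole network, as provided by Definition 2, with $\bar x(0)=0$ and $\gamma=0$. If it is unbounded, the controller does not stabilize and the conclusion of statement 3 holds. We may therefore assume that it is defined on $[0,\infty)$.

We build a second trajectory that looks the same from outside $S$. Put $x_i=\bar x_i$ and $\nu_i=\bar\nu_i$ for $i\notin S$. By Definition 2, solve the subsystems in $S$, unperturbed, from $(\xi,v)(0)=(\xi^0,0)$. All these inputs are allowed, since by (a) no controller outside $S$ reads a state in $S$. Write $\tilde x=x-\bar x$.

The solution of

$$
\dot\xi'=F\xi'+\sum_{j\in S}G_j\tilde v_j,\qquad\xi'(0)=\xi^0,
$$

stays in $\mathcal N_S$, so its blocks outside $S$ vanish. Its blocks in $S$ then satisfy the same linear initial-value problem as those of $\tilde\xi$. Hence $\xi'=\tilde\xi$. It follows that $x$ satisfies every block of (8a), and that

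$$
\pi(\tilde\xi(t))=e^{\lambda t}\pi(\xi^0). \tag{9}
$$

For $i\notin S$, equation (8b) holds if we set $\gamma_i=-H_i\tilde\xi-\sum_{j\in S}L_{ij}\tilde v_j$. By (c) and induction on $l$,

$$
\gamma_i^{(l)}=-H_iF^l\tilde\xi-\sum_{j\in S}M_{ij}^{l+1}\tilde v_j,\qquad 0\le l\le k,
$$

where the sum vanishes for $l<k$. Thus $\gamma$ is $C^k$, and its derivatives up to order $k$ are bounded by a constant times $|\tilde x|$, whatever inputs are used in $S$.

Consequently there is $\delta=c'\min_i\bar{\mathcal E}_i$, with $c'>0$ depending only on $k$ and the system matrices, that has the following property. If $|\tilde x|\le\delta$ on $[0,T]$, then $\gamma|_{[0,T]}$ extends to a member of $\mathscr P_k$: continue it by its Taylor polynomial at $T$ times a fixed smooth cutoff. In that case, *$x$ is a closed-loop solution on $[0,T)$ for an admissible perturbation*.

Suppose the controller stabilizes. Then $\bar x=0$. Take $\xi^0$ with $\beta(|x(0)|,0)<\delta$. By the property just shown and continuity, $|x|$ cannot reach $\delta$. So $x$ is global and obeys the $\mathcal{KL}$ bound for all time. By (9), $\operatorname{Re}\lambda<0$, and a rate $\alpha$ forces $\operatorname{Re}\lambda\le-\alpha$.

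Now let the controller be arbitrary and suppose $\operatorname{Re}\lambda>0$. Then $\tilde x$ is unbounded, either by (9) or because $x$ escapes in finite time. Before the first time at which $|\tilde x|=\delta$, one of the two solutions $x,\bar x$ exceeds $\delta/3$ in norm. This proves statement 3. ∎

### C. Two Building Blocks

Fix $\alpha\in(0,\alpha_k)$. Number the strongly connected components $J_1,\dots,J_\ell$ of $\mathscr G_k$ so that no edge leads to a lower index. The sets $S_a=J_a\cup\dots\cup J_\ell$ are silent. The spaces $\mathcal N_a:=\mathcal N_{S_a}$ decrease from the whole space $\mathcal N_1$ to $\mathcal N_{\ell+1}:=\{0\}$. Define the Gramians

$$
W_a=\sum_{i\in J_a}\int_0^1e^{F^\top t}T_i^\top T_ie^{Ft}\,dt .
$$

The first lemma describes what could be done if $v$ were assigned directly and each component pooled its observations. It follows the classical decomposition in [10], [12].

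**Lemma 2 (Ideal Period Map).** There are $C^1$ matrix functions $\Psi_j$ on $[2,3]$, vanishing at both ends, such that

$$
\Phi=e^{3F}+\sum_aU_aW_a,\qquad U_a=\sum_{j\in J_a}\int_2^3e^{F(3-t)}G_j\Psi_j(t)\,dt,
$$

has spectral radius less than $e^{-3\alpha}$.

*Proof.* For $j\in J_a$, take $\Psi_j(t)=(t-2)(3-t)G_j^\top e^{F^\top(3-t)}X_a$. Then $U_a$ is a weighted controllability Gramian times $X_a$, so it can be any matrix with columns in $\mathcal R_{J_a}$.

Let $\mathcal X_a$ be a complement of $\mathcal R_{J_a}\cap\mathcal N_{a+1}$ in $\mathcal R_{J_a}$. We have $\mathcal R_{J_a}\subseteq\mathcal N_a$ and $\mathcal N_a\cap\ker W_a=\mathcal N_{a+1}$, so $W_a$ is injective on $\mathcal X_a$. Choose $U_a$ with $U_aW_a=-e^{3F}$ on $\mathcal X_a$.

Let $\xi\in\mathcal N_a$. For $a'<a$ we have $W_{a'}\xi=0$, and for $a'>a$ we have $\operatorname{col}(U_{a'})\subseteq\mathcal N_{a+1}$. Therefore

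$$
\Phi\xi\in e^{3F}\xi+U_aW_a\xi+\mathcal N_{a+1}.
$$

Put $\mathcal Y_a=\mathcal N_{a+1}+\mathcal R_{J_a}$. Then $\Phi$ preserves each $\mathcal N_a$, maps $\mathcal Y_a$ into $\mathcal N_{a+1}$, and acts as $e^{3F}$ on $\mathcal N_a/\mathcal Y_a$. Since $\mathcal R_{S_a}\subseteq\mathcal Y_a$, every nonzero eigenvalue of $\Phi$ is $e^{3\lambda}$ for some $\lambda\in\Lambda_k$. ∎

Next we turn each edge $j\to i$ into a channel. According to its type, let $y$ be a component of (a) $v_j$, (b) $\xi_i$, or (c) $\dot v_i-\nu_i$. In each case

$$
y=\mathbf c^\top\xi+\mathbf d^\top v+\bar\gamma,
$$

where $\bar\gamma$ is zero in cases (a) and (b), and a component of $\gamma_i$ in case (c).

For a coordinate $v_\star=\mathbf e_\star^\top v$ of $v_j$, let $G_\star$ be its column in (8a) and put $d_\star=\mathbf d^\top\mathbf e_\star$. By Definition 4, we can choose $y$ and $v_\star$ so that the sequence

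$$
d_\star,\quad \mathbf c^\top G_\star,\quad \mathbf c^\top FG_\star,\quad\dots
$$

has a first nonzero term, of index $\varrho\ge0$, with $\varrho\le k-1$ in case (c). Rescale $y$ so that this term is $1$. In all cases $\bar\gamma^{(\varrho+1)}$ is bounded uniformly over $\mathscr P_k$.

Fix $\psi=\varphi^{(\varrho+1)}$ with $\varphi\in C_c^\infty(0,1)$ and $\int_0^1\psi^2=1$. The *reading* of a time slot $[t_0,t_0+h]$ is

$$
h^{-\varrho}\int_0^1\psi(\tau)\,y(t_0+h\tau)\,d\tau. \tag{10}
$$

Controller $i$ can compute it. In case (c), integration by parts expresses it through $v_i$ and the controller's own past input.

**Lemma 3 (Reading a Pulse).** Let $\gamma\in\mathscr P_k$, $0<h\le1$, and $\mathsf m\in\mathbb R$. If $|v(t_0+h\tau)-\mathsf m\,\psi^{(\varrho)}(\tau)\mathbf e_\star|\le\varepsilon$ for $\tau\in[0,1]$, then the reading (10) differs from $\mathsf m$ by at most

$$
C_0\big[h(1+|\xi(t_0)|+|\mathsf m|)+\varepsilon h^{-\varrho}\big].
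$$

The constant $C_0$ is independent of $t_0,h,\mathsf m,\varepsilon,\gamma$, and the trajectory.

*Proof.* Variation of constants in (8a) gives

$$
y(t_0+h\tau)=\mathbf c^\top e^{Fh\tau}\xi(t_0)+\bar\gamma(t_0+h\tau)+\mathsf m\,y_h(\tau)+O(\varepsilon),
$$

$$
y_h(\tau)=d_\star\psi^{(\varrho)}(\tau)+h\int_0^\tau\mathbf c^\top e^{Fh(\tau-\tau')}G_\star\,\psi^{(\varrho)}(\tau')\,d\tau' .
$$

By Taylor's theorem, the first two terms of $y$ equal a polynomial in $\tau$ of degree at most $\varrho$, plus $O(h^{\varrho+1}(1+|\xi(t_0)|))$. The function $\psi$ is orthogonal to that polynomial.

Moreover, $y_h=h^\varrho\psi+O(h^{\varrho+1})$. This is immediate for $\varrho=0$. For $\varrho\ge1$, it follows from $d_\star=0$, the expansion $\mathbf c^\top e^{Ft}G_\star=t^{\varrho-1}/(\varrho-1)!+O(t^\varrho)$, and Cauchy's formula for repeated integration. Substitution in (10) proves the claim. ∎

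### D. Sufficiency

The error in Lemma 3 contains a term $C_0h$ that does not vanish with the state. We therefore send small numbers in proportionally short slots, in the spirit of zooming quantizers [14]. The receiver is not told the scale and has to detect it.

**The controller.** It has period $3$, and we describe it on $[0,3]$. Subsystem $i$ tracks a Lipschitz reference $r_i$ with $r_i(0)=v_i(0)$, using

$$
\nu_i\in\dot r_i-\omega s_i-\Theta\operatorname{Sgn}(s_i),\qquad s_i=v_i-r_i. \tag{11}
$$

The parameters $h\in(0,1)$, $\omega>0$, and $\Theta\ge\max_i\Gamma_i$ are chosen below. There are three phases.

1. *Observe, on $[0,1]$.* Set $r_i(t)=(1-t/h)_+v_i(0)$ and compute $o_i=\int_0^1e^{F^\top t}T_i^\top\xi_i(t)\,dt$.
2. *Transmit, on $[1,2]$.* Following a fixed schedule of $Q$ scalar transmissions, forward every entry of every $o_i$ along paths of $\mathscr G_k$ to all members of the same component. Each transmission has its own window of length $2h$, where $2hQ\le1$. All references are zero except for the pulses described below.
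3. *Act, on $[2,3]$.* For $j\in J_a$, set $r_j(t)=\Psi_j(t)\hat o_j$. Here $\hat o_j$ is the sum of the copies of $o_i$, $i\in J_a$, held by controller $j$, including its own.

Each window is divided into consecutive slots $l=0,1,2,\dots$ of lengths $2^{-l}h$. To send $\mathsf m\neq0$, the sender uses only the first slot with $2^{-l}\le|\mathsf m|$. There it gives $v_\star$ the reference $\mathsf m\psi^{(\varrho)}$, rescaled in time to fill the slot. To send $0$, it does nothing.

The receiver accepts the first slot whose reading has modulus at least $2^{-l-1}$. It outputs that reading, clipped to $[-1,1]$ if $l\ge1$. If no slot is accepted, it outputs $0$.

A period consists of finitely many intervals, on each of which $r$ is determined by the past. On such an interval the closed loop is a Filippov inclusion with linear growth. The same is true for any subnetwork driven by continuous signals, so Definition 2 is satisfied.

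**Analysis.** Put $\chi=[\xi;v]$ and $R=|\chi(0)|$, and let $\eta\in(0,1/2)$ be a tolerance. The constants $C,C_1,C_2$, and those in $O(\cdot)$, are independent of the solution and of $\eta,h,\omega,\Theta$. We take the same $C_0$ for all edges.

*Step 1: A priori bounds.* By (8b) and (11),

$$
\tfrac d{dt}|s_i|\le-\omega|s_i|+(|f_i|+\Gamma_i-\Theta)_+,\qquad s_i(0)=0. \tag{12}
$$

In particular $\frac d{dt}|s_i|\le|f_i|$. Since $v=r+s$, Gronwall's inequality applied to $|\xi|+\sum_i|s_i|$ gives

$$
\sup_{[0,t]}|\chi|\le C\Big(R+\sup_{[0,t]}|r|\Big),\qquad t\le3. \tag{13}
$$

Applied to the first phase, this gives $|o_i|\le CR$.

We show by induction that every transmission has error at most $R$. Suppose this holds for all completed transmissions. Then every stored copy is within $QR$ of the entry that it represents. By (13), there is a constant $C_1$, the same at every stage, such that

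$$
|\mathsf m|,\ |r|,\ |\chi|,\ |f_i|\le C_1R \tag{14}
$$

until the end of the next window, or until $t=3$ if no window remains. Set

$$
\Theta=\max_i\Gamma_i+C_1/\eta .
$$

On the same interval, (12) gives $|s|\le C_2R/\omega$. It also gives $s=0$ if $R\le1/\eta$. Now choose $h\le\eta$ with $2hQ\le1$, and then $\omega\ge1/\eta$, such that for every edge

$$
C_0h(1+2C_1/\eta)\le\eta,\qquad C_0C_2h^{-\varrho}/\omega\le\eta. \tag{15}
$$

*Step 2: The next transmission, if $R\le1/\eta$.* Sliding is exact, so Lemma 3 applies to every slot with $\varepsilon=0$. By (14) and (15), the reading of slot $l$ is within $\eta2^{-l}$ of the amplitude sent in that slot. As $\eta<1/2$, all empty slots are rejected and the used slot, if any, is accepted.

The error is at most $\eta|\mathsf m|\le C_1\eta R$. Clipping does not increase it, because $|\mathsf m|<1$ when $l\ge1$.

*Step 3: The next transmission, if $R>1/\eta$.* Now the short slots may be unreliable, but their effect is bounded. Let $\mathsf m_0=\mathsf m\mathbf 1[|\mathsf m|\ge1]$ be the amplitude sent in slot $0$, and let $\hat{\mathsf m}_0$ be the reading of that slot. Lemma 3, (14), and (15) give $|\hat{\mathsf m}_0-\mathsf m_0|\le2\eta R$. Also $|\mathsf m-\mathsf m_0|\le1$.

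Either the output equals $\hat{\mathsf m}_0$, or it lies in $[-1,1]$ while $|\hat{\mathsf m}_0|<1/2$. The error is therefore at most $2\eta R+5/2\le5\eta R$.

In both cases the error is at most $\max\{5,C_1\}\eta R$. For small $\eta$ this is at most $R$, which closes the induction.

*Step 4: Contraction.* The bounds (14) and $|s|\le C_2\eta R$ now hold on $[0,3]$. Within $[0,2]$, the reference is nonzero for a time of at most $(Q+1)h$. Hence $\int_0^2|v|=O(\eta R)$, and $\xi(t)=e^{Ft}\xi(0)+O(\eta R)$ on $[0,2]$.

By Steps 2 and 3, $\hat o_j=W_a\xi(0)+O(\eta R)$ for $j\in J_a$. Integrating (8a) over the last phase gives

$$
\xi(3)=\Phi\xi(0)+O(\eta R),\qquad v(3)=s(3)=O(\eta R).
$$

By Lemma 2, there is a norm, independent of $\eta$, in which $\mathsf{blkdiag}(\Phi,0)$ has operator norm less than $e^{-3\alpha}$. For small $\eta$, each period therefore contracts $\chi$ by the factor $e^{-3\alpha}$ in this norm. Together with (14), this proves the rate $\alpha$.

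Finally, a pulse in a slot $l\ge1$ has $|\mathsf m|<2^{1-l}$, so its slope is $O(1/h)$. All other parts of $r$ have slope $O(R/h)$. With the parameters now fixed, (11) gives the stated input bound. This completes the proof of Theorem 3. ∎

## V. Discussion

### A. Checking the Condition

The construction uses only the silent sets $S_1,\dots,S_\ell$. If their modes are stable, a stabilizing controller exists, and by necessity all masked modes are stable. The test therefore requires at most $N$ eigenvalue problems rather than $2^N$. By the Cayley–Hamilton theorem, $\mathscr G_k$ is constant for $k\ge\dim\xi+1$.

For the pattern $O_i=\{i\}\cup N_i$ of [1], a set is silent exactly when no physical interconnection leaves it. Indeed, each interconnection gives an edge of type (a), and edges of types (b) and (c) require a physical path. So $\Lambda_k$ does not depend on $k$ in that setting.

### B. Limitations

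Both designs inherit the exact data and exact cancellation of [1]. Controller (5) is compositional and simpler to implement than that of [1]. Controller (11) serves to locate the boundary of what is possible. It needs a common clock, an offline design using all subsystems, and arbitrarily short pulses as the state tends to zero. We claim neither robustness to measurement noise nor gains independent of $N$ for it.

## VI. Case Studies

### A. Every Order of Smoothness Is a Threshold

**Corollary 1 (Smoothness Hierarchy).** For each $k^\ast\in\{1,2,\dots\}\cup\{\infty\}$, there is a network of three controllable single-input linear subsystems with the following properties.

1. Static decentralized linear feedback stabilizes the nominal network. With neighbor measurements, ISM control stabilizes it against $\mathscr P_0$.
2. If $k<k^\ast$, no decentralized controller stabilizes it against $\mathscr P_k$, however small the bounds $\bar{\mathcal E}_i>0$ are.
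3. If $k\ge k^\ast$, decentralized controllers achieve every exponential rate against $\mathscr P_k$, however large the bounds are.

*Proof.* For finite $k^\ast$, put $\phi_0=v_1$ and consider

$$
\begin{aligned}
\Upsilon_1:\quad&\dot p_1=p_1+v_1+v_2+v_3,\quad \dot v_1=u_1+\gamma_1,\quad \dot\phi_l=-\phi_l+\phi_{l-1}\ \ (1\le l<k^\ast),\\
\Upsilon_2:\quad&\dot p_2=p_2+v_1+v_2,\quad \dot v_2=u_2+\gamma_2,\\
\Upsilon_3:\quad&\dot v_3=-3(p_1-p_2)+\phi_{k^\ast-1}+u_3+\gamma_3 .
\end{aligned}
$$

For $k^\ast=\infty$, omit all terms and equations involving $\phi$. Each isolated subsystem is controllable.

Apply $u_1=-v_1$, $u_2=-3p_2-2v_2$, and $u_3=-2v_3$. The nominal closed loop is block triangular in the coordinates $(v_1,\phi)$, $(p_1-p_2,v_3)$, $(p_2,v_2)$. The first block has only the eigenvalue $-1$. The other two have characteristic polynomial $\lambda^2+\lambda+1$. The ISM law of [1], with $\Theta_i>\Gamma_i$, reproduces these nominal trajectories for every $\gamma\in\mathscr P_0$. This proves the first statement.

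For the decentralized pattern, the edges $3\to1$, $1\to2$, and $2\to1$ are of type (b). Subsystem $3$ has no unactuated state, so only an edge of type (c) can enter it. In (8a), neither $v_1$ nor $v_2$ affects $p_1-p_2$. The transfer function to $f_3$ is thus zero from $v_2$. From $v_1$ it is $(\lambda+1)^{1-k^\ast}$, or zero if $k^\ast=\infty$. Hence an edge enters subsystem $3$ exactly when $k\ge k^\ast$.

If $k<k^\ast$, the set $S=\{1,2\}$ is silent and $\mathcal N_S$ is the whole space. The functional $p_1-p_2$ vanishes on $\mathcal R_S$ and is a left eigenvector of $F$ for the eigenvalue $1$. So $1\in\Lambda_k$.

If $k\ge k^\ast$, the graph is strongly connected and (8a) is controllable from $v$. So $\Lambda_k$ is empty. Theorem 3 gives both remaining statements. ∎

### B. The Five Topologies of [1]

In the examples of [1], $\Gamma_i=20$ and $\Theta_i=20.1$. The table evaluates (7), using $q=1-\kappa/\kappa_i$ and the rounded network decay constants $\kappa$ reported there.

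| Topology | $N$ | $q$ | Threshold in (7), approx. | Links removed |
|---|---|---|---|---|
| Ring | 2000 | 0.0006 | 20.01 | 2,000 |
| Binary tree | 4095 | 0.0020 | 20.02 | 4,094 |
| Line | 2000 | 0.0045 | 20.05 | 1,999 |
| Fully connected | 1000 | 0.9656 | 108 | 999,000 |
| Star | 2000 | 0.9972 | 378 | 1,999 |

For the first three topologies, controller (5) is certified with the nominal gains and relay amplitude already used in [1].

Theorem 3 also settles these subsystems on an arbitrary graph, with adjacency matrix $\mathsf A$ and any coupling weight $\epsilon\ne0$. Here (8a) is $\dot\xi=\xi+(I+\epsilon\mathsf A)v$, so every interconnection is an edge of type (b). For a silent set $S$, the quotient $\mathcal N_S/\mathcal R_S$ is trivial exactly when $I+\epsilon\mathsf A_{SS}$ is nonsingular, and otherwise it carries the mode $1$. Each such matrix is a diagonal block in a block triangular form of $I+\epsilon\mathsf A$, and the set of all subsystems is silent. Decentralized stabilization against $\mathscr P_0$ is therefore possible if and only if $\det(I+\epsilon\mathsf A)\ne0$.

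## VII. Conclusion

We determined when the networks of [1] need neighbor measurements for stabilization under matched perturbations, given exact data and exact state measurements. Under the small-gain condition they do not: it suffices to raise the relay threshold by the factor $(1-q)^{-1/2}$. For arbitrary couplings, stabilization with a given measurement pattern is possible exactly when the masked modes are stable. These modes depend on how many derivatives of the perturbation are bounded. It remains open whether the factor in (7) is sharp for single-input subsystems, and what accuracy is attainable under measurement noise.
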